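# LEAST FAVORABLE DESIGNS AND THE LIMITS OF BIAS REDUCTION IN ESTIMATION OF MODEL DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The final prediction error estimator of the dimension of a nested linear model is studied for independent, identically distributed errors with known finite variance. For each error law, the worst-case distribution of the overfit over all designs is found asymptotically, in the upper tail or for large penalties. The formula gives a necessary and sufficient condition for the normal-theory limit law to hold for all designs with vanishing leverages. When the condition fails, there are designs on which no function of the fixed-penalty estimator retains any information about the dimension in the limit. The smallest probability, over designs and error laws, that BIC finds a fixed true dimension among $n^{1-o(1)}$ candidates tends to $1/e$. For normal errors or balanced one-way layouts, the least maximum asymptotic bias of a nonnegative correction is determined exactly.

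## 1. INTRODUCTION

Suppose that observations follow the regression model

$$(1)\qquad y_i=x_{i1}\beta_1+\cdots+x_{iK}\beta_K+\varepsilon_i,\qquad i=1,\dots,n,$$

where the covariates are nonrandom and the errors are independent with a common law $F$ of mean 0 and variance 1. The dimension $k_0$ is the index of the last nonzero coefficient, or 0 if there is none. The final prediction error (FPE) estimator $\tilde k$ is the smallest minimizer of

$$\mathrm{RSS}(k)+\lambda k,\qquad 0\le k\le K.$$

Here $\mathrm{RSS}(k)=y^t(I-P_k)y$, and $P_k$ projects onto the first $k$ columns of the design matrix $\mathbf X$. The penalty $\lambda>1$ is 2 for AIC and $\log n$ for BIC. In limits as $n\to\infty$, we keep $k_0$ fixed and let $K\to\infty$. With $f=Ey$, the following conditions will be used.

C1. $K<n$ and $\mathbf X$ has rank $K$.

C2. $f^t(I-P_k)f\ge\delta n$ for $k<k_0$, where $\delta>0$ is fixed.

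C3. The largest leverage (diagonal entry of $P_K$) tends to 0.

For normal errors and fixed $\lambda$, C1 and C2 imply that $\tilde k\to_d T$, where $T-k_0$ is the time at which a random walk with steps $\chi_1^2-\lambda$ attains its maximum (see [13–16]). The asymptotic bias is $c=\sum_jP(\chi_j^2>\lambda j)$. Loh and Zheng [11] used this law to study corrections of $\tilde k$. They showed that

$$\hat k=\lfloor\tilde k^2/(\tilde k+c)\rfloor+1$$

has no larger asymptotic variance than $\tilde k$ and, if $k_0\ge1$, no larger asymptotic bias.

We ask how far this approach can be taken, both in the error laws it covers and in the reduction it achieves. Put $G(x)=P(\varepsilon_1^2>x)$ and, for $x>0$,

$$(2)\qquad h(x)=\sup_{y\ge x}yG(y),\qquad H(x)=\int_1^xh(t)\,\frac{dt}{t}.$$

Our main result, Theorem 1, concerns $L$ superfluous covariates. The smallest probability, over all designs and sample sizes, that fewer than $J$ of them are selected after the true covariates is

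$$\exp\{-[H(L)-H(J)]/(\lambda-1)\}+o(1).$$

This holds as $J\to\infty$ for fixed $F$ and $\lambda$, and uniformly as $\lambda\to\infty$.

It follows in §3 that C1–C3 guarantee $\tilde k\to_dT$ exactly when $H(\infty)<\infty$. Finite variance does not ensure this, and when it fails there are designs on which no function of $\tilde k$ is asymptotically better than a guess. In §4 we find the best possible corrections for normal errors or balanced layouts. Growing penalties, including BIC, are treated in §5.

Earlier work on nonnormal errors is mostly about sufficient conditions for consistency or for efficient prediction; see [8, 10, 12, 17], and [7] for time series. The closest is Baraud [1], whose bounds cover arbitrary fixed designs. They require more than two moments, and more than four for expected squared loss. These papers do not identify the worst-case law of the dimension.

For a general design the successive decrements of RSS are dependent, so random walk theory does not apply. When they are independent, the lower bound in Theorem 5(a) also follows from a martingale inequality in [9]. When they are identically distributed as well, the moment condition in Theorem 3 is that of Baum and Katz [2]. The role of (2) resembles that of the logarithmic moment in the strong law for weighted averages [6].

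## 2. LEAST FAVORABLE DESIGNS

Let $U=(u_1,\dots,u_L)$ be an orthonormal system in $\mathbb R^n$. Define

$$\xi_j=u_j^t\varepsilon,\qquad S_j=\xi_1^2+\cdots+\xi_j^2,\qquad S_0=0,$$

and let $N$ be the smallest maximizer of $S_j-\lambda j$ over $0\le j\le L$. Observe that

$$(3)\qquad \xi_j^2>\lambda j\ \text{ implies }\ N\ge j.$$

We call $U$ a *one-way layout* with group sizes $m_1,\dots,m_L$ if the $u_j$ have disjoint supports and $u_j$ has $m_j$ nonzero entries, each equal to $m_j^{-1/2}$. The $\xi_j$ are then independent. The first lemma relates $N$ to $\tilde k$.

**Lemma 1.** *Assume C1 and C2, and let $U$ consist of the last $L=K-k_0$ Gram–Schmidt vectors of $\mathbf X$. Then $\tilde k=k_0+N$ whenever $\tilde k\ge k_0$. If $\delta n>\lambda k_0$, then*

$$P(\tilde k<k_0)\le(\sqrt{\delta n}-\sqrt{\lambda k_0})^{-2}.$$

*Proof.* Let $e_1,\dots,e_K$ be the Gram–Schmidt vectors. Then $\mathrm{RSS}(k)=y^ty-\sum_{j\le k}(e_j^ty)^2$, and $e_j^tf=0$ for $j>k_0$. This gives the first assertion. If $\tilde k<k_0$, then $(e_{k_0}^ty)^2\le\lambda k_0$, whereas C2 gives $(e_{k_0}^tf)^2\ge\delta n$. Now apply Chebyshev's inequality. $\square$

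The function $h$ is nonincreasing, and

$$(4)\qquad h(x)\le E[\varepsilon_1^2;\ \varepsilon_1^2>x]\le1.$$

Hence $h(x)\to0$ and $H(x)=o(\log x)$ as $x\to\infty$, and $H(x)\le\log x$ for $x\ge1$. The average $\bar h(x)=x^{-1}\int_0^xh$ also decreases to 0, and $h\le\bar h\le1$.

Let $w_{ji}$ be the $i$th diagonal entry of $Q_j=\sum_{l\le j}u_lu_l^t$. These numbers lie in $[0,1]$, are nondecreasing in $j$, and satisfy $\sum_iw_{ji}=j$. Write

$$S_j=D_j+V_j,\qquad D_j=\sum_iw_{ji}\varepsilon_i^2.$$

The next two lemmas bound these two parts. They use the truncation method of Fuk and Nagaev [4] and the dyadic argument of Rademacher and Menshov, respectively.

**Lemma 2.** *For $t,r>0$,*

$$(5)\qquad P(w_{ji}\varepsilon_i^2>t)\le w_{ji}h(t)/t,$$

$$(6)\qquad P\Big\{\sum_i\min(w_{ji}\varepsilon_i^2,t)>j+rt\Big\}\le e\{2j\bar h(t)/t\}^r.$$

*Proof.* For $0<w\le1$ we have $(t/w)G(t/w)\le h(t)$, which is (5). Let $Y_i=\min(w_{ji}\varepsilon_i^2,t)/t$. Then $\sum EY_i\le j/t$, and (5) gives

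$$\sum_iEY_i^2=t^{-2}\int_0^t2x\sum_iP(w_{ji}\varepsilon_i^2>x)\,dx\le 2j\bar h(t)/t\equiv v.$$

We may assume that $v<1$. For $s\ge0$ and $0\le y\le1$, we have $e^{sy}\le1+sy+e^sy^2$. By Markov's inequality the probability in (6) is therefore at most $\exp(-sr+ve^s)$. Take $e^s=1/v$. $\square$

**Lemma 3.** *For $q\ge2$ and $j\le k$,*

$$(7)\qquad E|V_k-V_j|^q\le C_q(E|\varepsilon_1|^q)^2(k-j)^{q/2},$$

*where $C_q$ depends only on $q$. There is an absolute constant $C$ such that, for $a>0$ and $J\ge1$,*

$$(8)\qquad P(V_j>aj\text{ for some }J\le j\le L)\le Ca^{-2}J^{-1/2}.$$

*Proof.* The projection $A=Q_k-Q_j$ has $\sum_{i,l}A_{il}^2=k-j$, and

$$V_k-V_j=2\sum_i\varepsilon_i\sum_{l<i}A_{il}\varepsilon_l.$$

By the inequalities of Burkholder and Minkowski, martingale differences $d_i$ satisfy $\|\sum d_i\|_q^2\le C_q'\sum\|d_i\|_q^2$. Applying this to the outer and then the inner sum proves (7).

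Set $V_j=V_L$ for $j>L$. Each $V_j$ with $j<2^s$ is a sum of at most $s$ increments over dyadic intervals of distinct lengths. By (7), the second moments of all dyadic increments of one length in $[0,2^s]$ add to at most $C_22^s$. The Cauchy–Schwarz inequality gives $E\max_{j<2^s}V_j^2\le C_2s^22^s$. The indices $2^{s-1}\le j<2^s$ thus contribute at most $4C_2a^{-2}s^22^{-s}$ to the probability in (8). Sum over $2^s>J$. $\square$

In the opposite direction, one large error is enough to make a group total large.

**Lemma 4.** *For $m\ge1$, $x>0$, and $0<\eta<1$,*

$$P\{(\varepsilon_1+\cdots+\varepsilon_m)^2>mx\}\ge\Big(1-\frac2{\eta^2x}\Big)\,mG\{(1+\eta)^2mx\}.$$

*Proof.* Consider the event that $i$ is the only index with $\varepsilon_i^2>(1+\eta)^2mx$ and that $|\sum_{l\ne i}\varepsilon_l|\le\eta\sqrt{mx}$. These $m$ events are disjoint, and each implies the event on the left. The requirements on the errors other than $\varepsilon_i$ are independent of $\varepsilon_i$. They fail with probability at most $x^{-1}+(\eta^2x)^{-1}$. $\square$

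We can now determine the worst-case distribution of $N$.

**Theorem 1.** *For integers $1\le J\le L$,*

$$(9)\qquad \inf_{n,U}P(N<J)=\exp\Big\{-\frac{H(L)-H(J)}{\lambda-1}\Big\}+o(1)$$

*in each of the following cases:*

(I) *$F$ and $\lambda>1$ are fixed and $J\to\infty$, uniformly in $L$;*

(II) *$\lambda\to\infty$, uniformly in $F$, $J$, and $L$.*

*For any fixed $m$, (9) remains true if the infimum is restricted to one-way layouts with all group sizes at least $m$.*

*Proof.* We argue along an arbitrary sequence of type (I) or (II). Put $\gamma=\lambda-1$ and $\Lambda=\{H(L)-H(J)\}/\gamma$. In both cases $\gamma J\to\infty$ and $\bar h(J)/\gamma\to0$. Since $|H(ux)-H(x)|\le h\{\min(u,1)x\}|\log u|$, we also have

$$(10)\qquad \{H(a\gamma L)-H(b\gamma J)\}/\gamma=\Lambda+o(1)\quad\text{for fixed }a,b>0.$$

Fix $0<\eta<1/4$ and let $\rho=\eta\min(1,\gamma)$, which is eventually constant. Constants $C$ below depend only on $\eta$ and $\rho$.

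*Lower bound.* There is nothing to prove along a subsequence with $\Lambda\to\infty$, so assume that $\Lambda$ is bounded. Let $U$ be arbitrary. Put $x_l=J(1+\rho)^l$ for $l\ge0$, and divide $\{J,\dots,L\}$ into the blocks

$$I_l=\{j\le L:\ x_l\le j<x_{l+1}\}.$$

For each nonempty block, let $j_l=\max I_l$ and $t_l=\eta\gamma x_l$. Let $E_l$ be the event that at least two of the variables $w_{j_li}\varepsilon_i^2$ exceed $t_l$, or that

$$\sum_i\min(w_{j_li}\varepsilon_i^2,t_l)>j_l+2t_l.$$

We have $j_l/t_l\le2/(\eta\gamma)$ and $\bar h(t_l)\le\bar h(\rho x_l)\le\bar h(x_l)/\rho$. Independence and Lemma 2 therefore give $P(E_l)\le C\bar h(x_l)^2/\gamma^2$. Because $\bar h'(x)=\{h(x)-\bar h(x)\}/x$ almost everywhere,

$$\sum_{x_l\le L}\bar h(x_l)\le\bar h(J)+C\int_J^L\bar h(x)\frac{dx}x\le C\{\bar h(J)+H(L)-H(J)\}.$$

Consequently

$$\sum_lP(E_l)\le C\,\frac{\bar h(J)}\gamma\Big\{\frac{\bar h(J)}\gamma+\Lambda\Big\}\to0.$$

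If $E_l$ does not occur and $j\in I_l$, then $D_j\le\max_iw_{ji}\varepsilon_i^2+j_l+2t_l$. Moreover $j_l+2t_l\le j+3\eta\gamma j$. Combining this with (8) for $a=\eta\gamma$, we find that, with probability tending to one,

$$(11)\qquad S_j\le\max_iw_{ji}\varepsilon_i^2+j+4\eta\gamma j,\qquad J\le j\le L.$$

Let $s=(1-4\eta)\gamma$, and let $\Omega$ be the event that $w_{ji}\varepsilon_i^2\le sj$ for all $i$ and all $J\le j\le L$. If both $\Omega$ and (11) hold, then $S_j-\lambda j\le0$ throughout this range, and hence $N<J$.

It remains to bound $P(\Omega)$. For each $i$, choose $j(i)$ to maximize $w_{ji}/j$ over $J\le j\le L$. Then

$$P(\Omega)=\prod_i(1-p_i),\qquad p_i=P\{w_{j(i)i}\varepsilon_i^2>sj(i)\}.$$

By (5), $p_i\le w_{j(i)i}\psi(j(i))$, where $\psi(x)=h(sx)/(sx)$. In particular $\max_ip_i\le1/(sJ)\to0$. Put $v_j=\sum_{i:j(i)=j}w_{ji}$. Monotonicity of the weights gives

$$v_J+\cdots+v_j\le\sum_iw_{ji}=j.$$

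Since $\psi$ is nonincreasing, summation by parts yields

$$\sum_ip_i\le\sum_{j=J}^Lv_j\psi(j)\le J\psi(J)+\sum_{j=J+1}^L\psi(j)\le\frac{h(sJ)+H(sL)-H(sJ)}s.$$

By (10), the last expression is $\Lambda/(1-4\eta)+o(1)$. Thus, uniformly in $U$,

$$(12)\qquad P(N<J)\ge e^{-\Lambda/(1-4\eta)}-o(1).$$

*Upper bound.* We may assume that $m\ge1/\eta$. Now let $s=(1+\eta)\gamma$ and $s'=(1+\eta)^2s$. For each $j$, choose $z_j\ge ms'j$ such that $z_jG(z_j)\ge(1-\eta)h(ms'j)$. Take the one-way layout with

$$m_j=\lfloor z_j/(s'j)\rfloor\ge m.$$

Then $(1-\eta)z_j\le s'jm_j\le z_j$. Lemma 4 shows that eventually, for all $j\ge J$,

$$P(\xi_j^2>sj)\ge(1-\eta)m_jG(z_j)\ge\kappa\,\frac{h(ms'j)}{\gamma j},\qquad \kappa=\Big(\frac{1-\eta}{1+\eta}\Big)^3.$$

For a fixed positive integer $A$, we have $\sum_{AJ\le j\le L}h(ms'j)/j\ge H(ms'L)-H(ms'AJ)$. Independence and (10) give

$$(13)\qquad P(\xi_j^2\le sj\text{ for all }AJ\le j\le L)\le e^{-\kappa\Lambda}+o(1).$$

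In case (II), take $A=1$. Eventually $s\ge\lambda$, so (3) and (13) imply

$$(14)\qquad P(N<J)\le e^{-\kappa\Lambda}+o(1).$$

In case (I), take $A\ge6/\rho$. The variables $(\varepsilon_1+\cdots+\varepsilon_r)^2/r$, $r\ge1$, are uniformly integrable, because they have mean 1 and converge in law to $\chi_1^2$. Hence there is a constant $B$ with $E\min(\xi_l^2,B)\ge1-\rho/3$ for every group size. For $j\ge AJ$, the sum $\sum_{J<l<j}\min(\xi_l^2,B)$ has mean at least $(1-2\rho/3)j$. By Hoeffding's inequality,

$$P\{S_{j-1}-S_J<(1-\rho)j\}\le\exp\{-2\rho^2j/(9B^2)\}.$$

These bounds have sum $o(1)$ over $j\ge AJ$. Outside the corresponding events, $\xi_j^2>sj$ for some $j\ge AJ$ implies $S_j-S_J>(1-\rho+s)j\ge\lambda j$. Then $S_j-\lambda j>S_J$, and so $N>J$. Thus (13) again gives (14).

Finally, $\sup_{x\ge0}|e^{-ax}-e^{-x}|\to0$ as $a\to1$. Letting $\eta\to0$ in (12) and (14) proves the theorem. $\square$

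## 3. FIXED PENALTY

By (4), $H(\infty)$ is finite if $E\varepsilon_1^2\log^+|\varepsilon_1|<\infty$. It is also finite if $xG(x)$ is eventually nonincreasing, but it is not always finite.

To see this, for $M\ge1$ let $F_M$ put mass $1/(2M)$ at each of $\pm\sqrt M$ and the rest at 0. The mixture

$$(15)\qquad F=\sum_{r\ge1}2^{-r}F_{M_r}$$

has mean 0 and variance 1, and $h(x)\ge2^{-r}$ for $x<M_r$. The choice $M_r=\exp(4^r)$ gives $H(M_r)\ge2^r$. Both alternatives in the next theorem therefore occur.

**Theorem 2.** *Let $F$ be fixed.*

(a) *If $H(\infty)<\infty$, then C1–C3 imply $\tilde k\to_dT$ for every fixed $\lambda>1$.*

(b) *If $H(\infty)=\infty$, there are designs with $\mathbf X^t\mathbf X=nI$ that satisfy C1–C3 for every fixed, finitely supported $\beta$ and have the following property. For every such $\beta$ and every fixed $\lambda>1$, $\tilde k\to\infty$ in probability, and*

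$$P\{\tilde k(\mathbf X\beta+\varepsilon)=\tilde k(\varepsilon)\}\to1.$$

*In particular, if one coefficient sequence $\beta^{(k)}$ of each dimension $k$ is chosen, then for any functions $g_n$,*

$$(16)\qquad \sum_{k=0}^\infty\liminf_{n\to\infty}P_{\beta^{(k)}}\{g_n(\tilde k)=k\}\le1.$$

*Proof.* (a) By C3 and the Lindeberg theorem, $\xi_1,\dots,\xi_J$ converge jointly to independent standard normal variables for each $J$. The maximizer of $S_j-\lambda j$ over $j<J$ thus converges in law to its normal-theory counterpart, which is almost surely unique. This restricted maximizer equals $N$ when $N<J$. By Theorem 1, $\sup_{n,L,U}P(N\ge J)\to0$ as $J\to\infty$. Hence $N\to_dT-k_0$, and Lemma 1 applies.

(b) For each integer $r\ge2$, use case (I) of Theorem 1 with $\lambda=m=r$, taking first $J\ge r$ and then $L$ large. This gives a one-way layout $U_r$, with groups of size at least $r$, for which $P(N<r)\le1/r$ at penalty $r$. Since $N$ is nonincreasing in the penalty, the same bound holds for every $\lambda\le r$.

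Choose increasing integers $n_r$, each larger than the number of rows of $U_r$. For $n_r\le n<n_{r+1}$, add zero rows to $U_r$ and set $\mathbf X=\sqrt n\,U_r$. Then C1 and C3 hold, and for $k_0\ge1$, C2 holds with $\delta=\beta_{k_0}^2$. Also $\tilde k(\varepsilon)\to\infty$ in probability.

By Lemma 1, both $\tilde k(\varepsilon)$ and $\tilde k(\mathbf X\beta+\varepsilon)$ are at least $k_0$ with probability tending to one. They are then equal, because $\mathrm{RSS}(k)$ is the same for the two responses when $k\ge k_0$. Fatou's lemma gives (16). $\square$

The functions $g_n$ in (16) may depend on $F$ and on the design, so recalibrating the constant $c$ in $\hat k$ cannot help. We next determine when the limit law also gives the limiting bias and mean-square error.

**Theorem 3.** *Fix $F$, $\lambda>1$, and $p>0$. If $E|\varepsilon_1|^{2p+2}<\infty$, then C1–C3 imply*

$$E|\tilde k-k_0|^p\to E(T-k_0)^p.$$

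*Otherwise there are designs satisfying C1–C3 for which $E|\tilde k-k_0|^p\to\infty$.*

*Proof.* Suppose the moment is finite. Choose $a,\rho>0$ with $(1+2a)(1+\rho)=\lambda$, and form the blocks $I_l$ as before with $x_l=(1+\rho)^l$. If $N\in I_l$, then $S_{j_l}>\lambda x_l\ge(1+2a)j_l$. Apply Lemma 2 with $t=aj_l/r$, and (7) with $q=2p+2$. This gives

$$P(N\in I_l)\le C\{h(ax_l/r)+\bar h(ax_l/r)^r+x_l^{-p-1}\},$$

where $C$ does not depend on $l$ or $U$. By (4) and summation of a geometric series,

$$\sum_lx_l^p\,h(ax_l/r)\le CE|\varepsilon_1|^{2p+2}<\infty.$$

Also $h(x)\le\min(1,Cx^{-p})$, so $\bar h(x)\le Cx^{-\min(p,1/2)}$. Choose $r$ with $r\min(p,1/2)>p$. The series $\sum_lx_l^pP(N\in I_l)$ is then dominated by a convergent series that is free of $U$. Thus $N^p$ is uniformly integrable over all $U$. Since $|\tilde k-k_0|\le k_0+N$, Theorem 2(a) gives the first assertion.

Suppose now that the moment is infinite, and take a balanced layout with all $m_j=m$. Then $S_j-\lambda j$ is a random walk with negative drift. As $L\to\infty$, $N$ increases to the first time $N_\infty$ at which the walk attains its overall maximum. Let $q_j=P(\xi_1^2>2\lambda j)$, so that $jq_j\le1/2$. Applying (3) at the indices $j,\dots,2j-1$ gives

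$$P(N_\infty\ge j)\ge1-e^{-jq_j}\ge jq_j/2.$$

A sum of independent variables has a finite absolute moment only if each summand does. Hence $E|\xi_1|^{2p+2}=\infty$, so $\sum j^pq_j=\infty$ and $EN_\infty^p=\infty$.

Choose $L_m\ge m$ with $EN^p\ge m$, and use $k_0+L_m$ groups. Add zero rows and rescale as in Theorem 2(b). By Lemma 1, $L_m^pP(\tilde k<k_0)\le1$ for all large $n$, and then $E|\tilde k-k_0|^p\ge m-1$. Let $m$ increase sufficiently slowly with $n$. $\square$

Because $|\hat k-\tilde k|\le c+1$, the uniform integrability extends to $\hat k$. Under C1–C3, its bias therefore converges to the normal-theory value when the errors have four moments, and its mean-square error does so when they have six.

## 4. OPTIMAL CORRECTIONS

In this section $\lambda>1$ is fixed and C1 and C2 hold. We assume either that the errors are normal, or that $F$ is arbitrary and the design is a balanced one-way layout with fixed group size. In both cases the $\xi_j^2$ are independent and identically distributed, and $\tilde k\to_dk_0+N_\infty$.

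Write $c=EN_\infty$, which agrees with §1 for normal errors. By the proof of Theorem 3, $c$ is finite if and only if $E\varepsilon_1^4<\infty$, and $EN_\infty^2$ is finite if and only if $E\varepsilon_1^6<\infty$.

As in [11], a correction $g(\tilde k)$ is judged by its limit law. Its asymptotic bias and mean-square error at dimension $k$ are

$$B_g(k)=Eg(k+N_\infty)-k,\qquad R_g(k)=E\{g(k+N_\infty)-k\}^2.$$

The unbiased choice $g(t)=t-c$ can be negative, which was a motivation for the shrinkage in [11]. The following theorem gives the exact cost of requiring $g\ge0$. Part (a) adapts the optimal stopping rule of Darling, Liggett, and Taylor [3] to ladder epochs. Part (c) is the classical averaging argument for location families [5].

**Theorem 4.** *Under the assumptions of this section, let $g$ range over the nonnegative functions on $\{0,1,\dots\}$.*

(a) *Suppose $E\varepsilon_1^4<\infty$ and $b\ge0$. Among all $g$ with $B_g\ge-b$, the function $g_b(t)=(t-c-b)_+$ minimizes $B_g(k)$ at every $k$ simultaneously. Moreover,*

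$$\min_g\sup_k|B_g(k)|=b^*,$$

*where $b^*$ is the unique solution of $b=E(N_\infty-c-b)_+$. The minimum is attained by $g_{b^*}$.*

(b) *If $E\varepsilon_1^4=\infty$, then $\sup_k|B_g(k)|=\infty$ for every $g$.*

(c) *If $E\varepsilon_1^6<\infty$, then $\min_g\sup_kR_g(k)=\mathrm{Var}(N_\infty)$, attained by $g_0$. Otherwise $\sup_kR_g(k)=\infty$ for every $g$.*

*Proof.* Call $j$ a ladder epoch if the walk $S_j-\lambda j$ strictly exceeds all its earlier values, and count 0 as one. Then $N_\infty$ is the last ladder epoch. Let $\sigma$ be a stopping time that is a ladder epoch whenever it is finite. Given the walk up to a finite $\sigma$, the difference $N_\infty-\sigma$ has the law of $N_\infty$. Hence $g\ge0$ and $B_g\ge-b$ imply

$$(17)\qquad Eg(k+N_\infty)\ge E[g(k+N_\infty);\ \sigma<\infty]\ge E[k+\sigma-b;\ \sigma<\infty].$$

(a) Let $\sigma$ be the first ladder epoch with $k+\sigma\ge c+b$. It is finite exactly when $k+N_\infty\ge c+b$. The right side of (17) therefore equals

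$$E[k+N_\infty-c-b;\ \sigma<\infty]=Eg_b(k+N_\infty).$$

So $B_g\ge B_{g_b}$. On the other hand,

$$B_{g_b}(k)=-b+E(c+b-k-N_\infty)_+$$

decreases from $E(N_\infty-c-b)_+$ at $k=0$ to $-b$. This proves the first assertion and shows that $\sup_k|B_{g_{b^*}}(k)|=b^*$. The root $b^*$ exists and is unique because $E(N_\infty-c-b)_+$ is nonnegative, continuous, and nonincreasing in $b$. If $\sup_k|B_g(k)|=b<\infty$, then $b\ge B_g(0)\ge E(N_\infty-c-b)_+$, whence $b\ge b^*$.

(b) Let $\sigma$ be the first positive ladder epoch. Since $N_\infty$ is a geometric sum of ladder intervals,

$$c=E[\sigma;\ \sigma<\infty]/P(\sigma=\infty).$$

The denominator is positive and $c=\infty$, so the numerator is infinite. If $B_g$ is bounded below, (17) gives $B_g(0)=\infty$.

(c) For integers $r>J$,

$$\sum_{k=0}^{r-1}R_g(k)\ge\sum_{t=J}^{r-1}\sum_{j=0}^JP(N_\infty=j)\{g(t)-t+j\}^2\ge(r-J)\min_aE[(N_\infty-a)^2;\ N_\infty\le J].$$

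If $N'$ is an independent copy of $N_\infty$, the last minimum equals

$$\frac{E[(N_\infty-N')^2;\ N_\infty\le J,\ N'\le J]}{2P(N_\infty\le J)}.$$

Divide by $r$, and let $r$ and then $J$ tend to infinity. We obtain $\sup_kR_g(k)\ge\frac12E(N_\infty-N')^2$. This is $\mathrm{Var}(N_\infty)$ if $EN_\infty^2<\infty$ and is infinite otherwise. In the first case equality holds for $g_0$, because $|g_0(k+N_\infty)-k|\le|N_\infty-c|$. $\square$

Randomized rounding makes $g_b(\tilde k)$ integer-valued without changing its mean, so the bias bounds are also attained by integer-valued estimators. These conclusions concern the limit law only. The simulations in [11] show that a rounded version of $g_0(\tilde k)$ can have a large negative bias in finite samples.

## 5. OTHER PENALTIES

For normal errors, every penalty with $\lambda\to\infty$ and $\lambda=o(n)$ makes $\tilde k$ consistent under C1 and C2. The last theorem shows what remains of this when only the variance is known. For given $n$, $K$, $k_0$, $\delta$, and $\lambda$, let $\pi_n(F)$ be the infimum of $P(\tilde k=k_0)$ over all $n\times K$ designs and coefficients satisfying C1 and C2. Condition C3 is not imposed.

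**Theorem 5.** *Suppose $K\to\infty$, $K<n$, $\lambda\to\infty$, and $\lambda=o(n)$, with $k_0$ and $\delta$ fixed. Let $F$ range over all laws with mean 0 and variance 1.*

(a) *$\inf_F\pi_n(F)=K^{-1/\lambda}+o(1)$. In particular, for BIC with $K=n^{\alpha+o(1)}$, $0\le\alpha\le1$, the limit is $e^{-\alpha}$.*

(b) *$\pi_n(F)\to1$ for every fixed $F$ if and only if $\liminf\lambda/\log K>0$.*

*Proof.* Lemma 1 and case (II) of Theorem 1 with $J=1$ give, uniformly in $F$,

$$\pi_n(F)\ge\exp\{-H(K)/(\lambda-1)\}-o(1).$$

The bound $H(K)\le\log K$ proves the lower bound in (a). The relation $H(K)=o(\log K)$ for fixed $F$ proves sufficiency in (b).

For the converse statements we need a design with exactly $n$ rows. Put $L=K-k_0$ and $\nu=\lfloor L/(1+\log L)\rfloor$. Take a one-way layout with $\nu$ groups of sizes

$$m_j=\lfloor\nu/j\rfloor,\qquad j=1,\dots,\nu.$$

Since $\nu(\log\nu-1)\le\sum m_j\le\nu(1+\log\nu)\le L$, the layout fits in $\mathbb R^n$, and $\sum m_j\sim\nu\log K$. Extend it to an orthonormal system of $K$ vectors in which it occupies positions $k_0+1,\dots,k_0+\nu$. Multiply by $\sqrt n$ to obtain $\mathbf X$, and take $\beta_{k_0}=\sqrt\delta$ if $k_0\ge1$.

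Let $\eta=\lambda^{-1/4}$ and $M(n)=(1+\eta)^3\lambda\nu$. Suppose that $P\{\varepsilon_1^2=M(n)\}\ge v/M(n)$. Because $(1+\eta)^2m_j\lambda j<M(n)$, Lemma 4 gives, for large $n$,

$$P(\xi_j^2>\lambda j)\ge(1-2\lambda^{-1/2})\,vm_j/M(n),\qquad j\le\nu.$$

These events are independent, and by (3) each excludes $\tilde k=k_0$. Hence

$$(18)\qquad \pi_n(F)\le\exp\{-(1-o(1))\,v\lambda^{-1}\log K\},$$

where the $o(1)$ term does not depend on $v$ or $F$. Taking $F=F_{M(n)}$ and $v=1$ completes the proof of (a).

If $\liminf\lambda/\log K=0$, choose $n_r\to\infty$ along which $\lambda^{-1}\log K\ge4^r$. Let $F$ be the mixture (15) with $M_r=M(n_r)$. Then (18) with $v=2^{-r}$ shows that $\pi_{n_r}(F)\to0$. $\square$

## 6. CONCLUSION

For errors with known finite variance, the worst-case overfit of the FPE estimator is governed asymptotically by the single function $H$, and one-way layouts are asymptotically least favorable. The limit law behind the shrinkage estimators of [11] holds for all designs satisfying C1–C3 exactly when $H$ is bounded. If $H$ is unbounded, some designs defeat every function of the fixed-penalty estimator. For normal errors or balanced layouts, no nonnegative correction has maximum asymptotic bias below $b^*$, and a shifted and truncated estimator attains this value when the fourth moment is finite.

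When $K$ grows like a power of $n$, the BIC penalty has the smallest order that gives consistency under C1 and C2 for every design and every fixed error law. That consistency is not uniform in the error law: for $K=n^{1-o(1)}$, the worst-case probability of a correct choice tends to $1/e$.

## REFERENCES

1. Y. Baraud, *Model selection for regression on a fixed design*, Probab. Theory Related Fields **117** (2000), 467–493.
2. L. E. Baum and M. Katz, *Convergence rates in the law of large numbers*, Trans. Amer. Math. Soc. **120** (1965), 108–123.
3. D. A. Darling, T. Liggett, and H. M. Taylor, *Optimal stopping for partial sums*, Ann. Math. Statist. **43** (1972), 1363–1368.
4. D. Kh. Fuk and S. V. Nagaev, *Probability inequalities for sums of independent random variables*, Theory Probab. Appl. **16** (1971), 643–660.
5. M. A. Girshick and L. J. Savage, *Bayes and minimax estimates for quadratic loss functions*, Proc. Second Berkeley Sympos. Math. Statist. Probab., Univ. of California Press, Berkeley, 1951, pp. 53–73.
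6. B. Jamison, S. Orey, and W. Pruitt, *Convergence of weighted averages of independent random variables*, Z. Wahrsch. Verw. Gebiete **4** (1965), 40–44.
7. M. Jirak and G. Köstenberger, *Sharp oracle inequalities and universality of the AIC and FPE*, arXiv:2406.13513, 2024.
8. Y. Kim, S. Kwon, and H. Choi, *Consistent model selection criteria on high dimensions*, J. Mach. Learn. Res. **13** (2012), 1037–1057.
9. W. M. Koolen, M. F. Pérez-Ortiz, and T. Lardy, *A generalisation of Ville's inequality to monotonic lower bounds and thresholds*, preprint, 2025.
10. K.-C. Li, *Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set*, Ann. Statist. **15** (1987), 958–975.
11. W.-Y. Loh and X. Zheng, *Bias and variance reduction in estimation of model dimension*, Proc. Amer. Math. Soc. **122** (1994), 1263–1272.
12. J. Shao, *An asymptotic theory for linear model selection*, Statist. Sinica **7** (1997), 221–264.
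13. R. Shibata, *Selection of the order of an autoregressive model by Akaike's information criterion*, Biometrika **63** (1976), 117–126.
14. F. Spitzer, *A combinatorial lemma and its application to probability theory*, Trans. Amer. Math. Soc. **82** (1956), 323–339.
15. M. Woodroofe, *On model selection and the arc sine laws*, Ann. Statist. **10** (1982), 1182–1194.
16. P. Zhang, *On the distributional properties of model selection criteria*, J. Amer. Statist. Assoc. **87** (1992), 732–737.
17. X. Zheng and W.-Y. Loh, *Consistent variable selection in linear models*, J. Amer. Statist. Assoc. **90** (1995), 151–156.
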